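# How Many Consumer Types Can a Tractable Ranking-Based Choice Model Have?

Claude

*Autonomous unpublished manuscript*

Exact algorithms for assortment selection under ranking-based choice work by restricting the preference lists that customers may have. We ask how many lists such a restriction can keep, when the proportions of the permitted lists are arbitrary. Assuming the nonuniform exponential time hypothesis, we show that a polynomially solvable model on $n$ products has at most $n^2(C\log n)^{L-2}$ lists of length $L$, for some constant $C$ and all $2\le L\le n$. We construct a polynomially solvable model that attains this order for all $L$ at once. The upper bound requires no structure of the model, provided that the profit function may include a substitution penalty. If the model is closed under truncating lists, the bound also holds for plain revenue maximization. For truncation-closed models whose lists can be searched efficiently, we further show that $n^{\beta n}$ complete rankings rule out approximation within $n^{\beta-\varepsilon}$, unless NP $\subseteq$ P/poly. This exponent is best possible.

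## 1. Introduction

A retailer who describes her customers by preference lists must decide which lists to allow. A long menu of lists fits more buying patterns, and a short one makes the best assortment easier to find. For example, the yogurt category discussed by Honhon et al. (2012) has 86 products, and hence 614,040 possible lists of three products. Their one-way substitution model keeps 84 of them. Each of their four models keeps $O(n^2)$ lists in total. It is natural to wonder how much of this sacrifice is necessary, and whether a better-designed model could keep far more.

In this work we determine, under a standard complexity hypothesis, the largest number of lists of each length that an efficiently solvable model can have. For length $L$ the answer is
$$n^2\,\big(\Theta(\log n)\big)^{L-2}.$$
Thus a constant fraction of the two-product lists can be kept, but only of order $n^2\log n$ of the roughly $n^3$ three-product lists. Each further position contributes a factor of order $\log n$ instead of $n$. The upper bound applies to every set of lists and every solution method.

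Earlier work studies one model at a time. Paul et al. (2018) extend the intree and outtree models to a larger class of paths in a tree. Aouad et al. (2021) solve several consider-then-choose models, including a quasi-convex model with exponentially many lists. On the negative side, Feldman et al. (2019) show that the problem is NP-hard with two-product lists, and Aouad et al. (2018) show that it is NP-hard to approximate within $n^{1-\varepsilon}$. These reductions choose the lists they need. Ours must work with the lists of a model about which only the size is known. To our knowledge, no previous result bounds the size of all tractable models.

We present the model in §2 and the results in §3, and we conclude in §4. Work related to each technique is discussed in the corresponding subsection. All proofs are in the appendix.

## 2. Model

Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$, be the set of products. A *consumer type* $\tau=(\tau_1,\dots,\tau_L)$ is a list of distinct products, and $L$ is its *length*. Offered an assortment $S$, a customer buys the first product of his list that lies in $S$, if there is one.

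We use the profit function of Honhon et al. (2012). Product $j$ has margin $\pi_j$. There is a fixed cost $K\ge 0$ per product, a lost sale penalty $p\ge0$, and a nondecreasing substitution penalty $f$. The *payoff* $g_\tau(S)$ is $\pi_{\tau_k}-f(k)$ if type $\tau$ buys its $k$th choice, and $-p$ if it buys nothing. With proportions $\alpha_\tau$, the retailer maximizes
$$\Pi(S)=\sum_\tau \alpha_\tau g_\tau(S)-K|S|.$$
The *basic problem* has $K=p=0$, $f\equiv0$ and nonnegative margins.

A *model* $\mathcal M$ is any set of types, and $N_L(\mathcal M)$ is the number of its types of length $L$. It is *closed under truncation* if every initial segment of one of its types is again one of its types. An *instance* of $\mathcal M$ explicitly lists some types of $\mathcal M$, with arbitrary rational proportions and profit parameters. A sequence $(\mathcal M_n)$, with $\mathcal M_n$ on $n$ products, is *tractable* if one algorithm solves all its instances in time polynomial in their size. The running time may depend on the number of types present in the instance, so a large model is not intractable merely because it is large.

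We use the following nonuniform version of the exponential time hypothesis, stated in terms of clauses (see Impagliazzo et al. 2001).

**Nonuniform ETH.** *There is $\delta>0$ such that, for all large $m$, every Boolean circuit deciding satisfiability of 3-CNF formulas with at most $m$ clauses has at least $2^{\delta m}$ gates.*

Logarithms are to base 2. The *density* of a graph is its number of edges divided by its number of vertices. A set family $\mathcal F$ *shatters* $X$ if every subset of $X$ equals $A\cap X$ for some $A\in\mathcal F$. Its *VC-dimension* is the largest size of a shattered set. Every family $\mathcal F$ shatters at least $|\mathcal F|$ sets (Pajor 1985). In particular, a family of VC-dimension at most $d$ on $\ell\ge d\ge1$ elements has at most $(e\ell/d)^d$ members (the Sauer–Shelah lemma).

## 3. The Size of Tractable Models

### 3.1. A Large Tractable Model

We begin with the easier half of the answer. Customers agree on an ordering of quality tiers and have arbitrary tastes within each tier. As a set system this is the tower of cubes of Johnson et al. (2015), and it is close in spirit to the perturbations of a central ranking studied by Aouad et al. (2021). We add a two-product tail to gain the factor $n^2$.

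Fix $1\le b\le n$ and partition $\mathcal N$ into ordered tiers of sizes between $b$ and $2b-1$. A list is *tiered* if no product appears until all products of the earlier tiers have appeared. Choose disjoint sets $A,B_2,B_3,\dots$ with $|A|=\lfloor n/2\rfloor$ and $|B_L|=\lfloor n/2^L\rfloor$. The model $\mathcal M^b$ consists of the lists of distinct products of the forms
$$\sigma,\qquad(\sigma,i),\qquad(\sigma,i,j),$$
where $\sigma$ is tiered (possibly empty), $i\in A$ and $j\in B_{|\sigma|+2}$.

**Proposition 1.** *The model $\mathcal M^b$ is closed under truncation, and*
$$N_L(\mathcal M^b)\ge \frac{n^2}{256}\Big(\frac b{44}\Big)^{L-2}\qquad(2\le L\le n).$$
*Each of its instances can be solved with at most $n4^b$ minimum cut computations.*

### 3.2. Switch Graphs

We next identify a source of hardness. Suppose that when two products are both missing, one type leaves the store and another buys a premium product. Their joint absence can then be either penalized or rewarded.

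Let $X,H\subseteq\mathcal N$ be disjoint and let $k$ be an integer. Given a type, keep its first $k$ products (all of them if it is shorter) and delete those outside $X\cup H$. For $Y\subseteq X$, the type is

- *losing for $Y$* if what remains is an ordering of $Y$;
- *upgrading for $Y$* if what remains is an ordering of $Y$ followed by one product of $H$.

A *switch graph* of $\mathcal M$ is a graph on $X$ such that, for one choice of $H$ and $k$, every edge has both a losing and an upgrading type in $\mathcal M$.

A dense switch graph can simulate any small formula. The idea of supplying a graph minor as advice to a reduction is due to Chandrasekaran et al. (2008), who use it for graphical models.

**Proposition 2.** *Suppose that $\mathcal M$ has a switch graph of density at least $1600m$. Then there is a string of $n^{O(1)}$ bits, depending only on $\mathcal M$ and $m$, with the following property. Given the string, any 3-CNF formula with at most $m$ clauses can be converted in time $n^{O(1)}$ into an instance of $\mathcal M$ whose optimal profit determines whether the formula is satisfiable. The instance has $K=p=0$. If $\mathcal M$ is closed under truncation, it is an instance of the basic problem.*

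**Example 1.** Split all products but one, $h$, into halves $A$ and $B$. The model of all lists $(i,j)\in A\times B$ is solved by one minimum cut, as in Proposition 1. If the lists $(i,j,h)$ are also allowed, the complete bipartite graph becomes a switch graph with $H=\{h\}$ and $k=3$, and the model is hard. A small number of types is therefore not sufficient for tractability.

### 3.3. Counting Types

We now show that every large model has a dense switch graph. We count separately the sets of products that lists contain and the orders in which they contain them.

For a set family $\mathcal F$ and a set $X$, the *pair graph* on $X$ joins $i$ and $j$ when $A\cap X=\{i,j\}$ for some $A\in\mathcal F$. It is also known as the Delaunay graph. Call $\mathcal F$ *$w$-sparse* if all its pair graphs have density at most $w$. Ackerman et al. (2021, Theorem 6) show that, for constant $w$, such a family has $O(\ell^{2w}n)$ members of size at most $\ell$. Füredi and Tuza (1985) treat the analogous question for one-element intersections. We need the joint dependence on $w$ and the set size.

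**Lemma 1.** *Let $w,r\ge1$ be integers. A $w$-sparse family of $(r+1)$-element subsets of $\mathcal N$ has at most*
$$n\,\frac{\big(2^{21}(w+r)\big)^r}{r!}$$
*members.*

For $r\le w$ the bound is tight up to the constant: take all $(r+1)$-subsets of disjoint blocks of size $2w$. The factor $1/r!$ is essential, because it cancels the number of ways to order a short list. The proof uses the sampling method of Clarkson and Shor (1989), a spread subfamily as in work on sunflowers (Alweiss et al. 2021), and a differential inequality.

Long lists require a bound on the number of orders. Raz (2000) and Cibulka and Kynčl (2012) give such bounds for a different notion of dimension. For ours, repeated halving suffices.

**Lemma 2.** *Let $\Sigma$ be a set of orderings of an $\ell$-element set. Suppose that, for each $j$, the sets formed by their first $j$ elements have VC-dimension at most $d$, where $d\ge1$. Then $|\Sigma|\le(26d)^\ell$.*

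**Proposition 3.** *There is an absolute constant $c$ such that, for every integer $w\ge1$, a model with no switch graph of density greater than $w$ satisfies $N_L\le n^2(cw)^{L-2}$ for all $2\le L\le n$.*

Propositions 1–3 are unconditional. Together they give our main result.

**Theorem 1.** *(a) Assume nonuniform ETH. If $(\mathcal M_n)$ is tractable, even only for instances with $K=p=0$, then there is a constant $C$ such that*
$$N_L(\mathcal M_n)\le n^2(C\log n)^{L-2}\qquad\text{for all }2\le L\le n.$$
*If the models are closed under truncation, tractability of the basic problem already implies this bound.*

*(b) For every $C>0$ there is a tractable sequence, closed under truncation, with $N_L(\mathcal M_n)\ge n^2(C\log n)^{L-2}/256$ for all large $n$ and all $2\le L\le n$.*

### 3.4. Approximate Solutions

A retailer might hope to keep many more types by settling for an approximate solution. The reduction of Aouad et al. (2018) uses lists that end with their most profitable product. We show that every large truncation-closed model contains enough lists of this kind.

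**Lemma 3.** *Let $\mathcal M$ be closed under truncation, with $N_n(\mathcal M)\ge\kappa^n$ and $\kappa\ge52$. Then there are $s=\Omega(\kappa/\log\kappa)$ products $v_1,\dots,v_s$ with the following property. For every $i$ and every $Y\subseteq\{v_1,\dots,v_{i-1}\}$, some type ends with $v_i$ and meets $\{v_1,\dots,v_s\}$ exactly in $Y\cup\{v_i\}$.*

The reduction must be able to find these types. Call $(\mathcal M_n)$ *searchable* if a polynomial-time algorithm, given $n$, sets $Y,Z$ and a product $v$, returns a type that contains $Y$, avoids $Z$ and ends with $v$ whenever one exists.

**Theorem 2.** *Fix $0<\varepsilon<\beta<1$. Let $(\mathcal M_n)$ be searchable and closed under truncation, with $N_n(\mathcal M_n)\ge n^{\beta n}$ for all large $n$. Unless NP $\subseteq$ P/poly, its basic problem cannot be approximated within a factor $n^{\beta-\varepsilon}$ in polynomial time. For some such sequence, a factor $O(n^\beta)$ is achievable.*

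## 4. Conclusion

Table 1 summarizes Theorem 1. Tractable models can be much larger than the one-way, locational and tree models. From length three onward, however, they must exclude almost all lists.

**Table 1.** Number of types of a given length (upper bounds assume nonuniform ETH)

| Length | All lists | Largest tractable models |
|---|---|---|
| $2$ | $\sim n^2$ | $\Theta(n^2)$ |
| $3$ | $\sim n^3$ | $\Theta(n^2\log n)$ |
| Fixed $L$ | $\sim n^L$ | $\Theta(n^2(\log n)^{L-2})$ |
| $n$ | $n!$ | $(\Theta(\log n))^n$ |

A retailer who wants more types than this, together with efficient exact optimization, must restrict something else. The multinomial logit model, for example, allows every list but ties their proportions together.

Our results have three limitations. The constants are large, so the bounds describe growth rates and say little about a category of a given size. The complexity assumptions are nonuniform, because an arbitrary model need not have a computable description. Finally, Theorem 2 concerns complete rankings, and we leave open how many short lists are compatible with a given approximation guarantee.

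## Appendix. Proofs

### Proof of Proposition 1

Closure under truncation is immediate. A tier of size $s\ge b$ has at least $(s!)^{r/s}\ge(b/e)^r$ ordered selections of $r$ products. Hence there are at least $(b/e)^j$ tiered lists of each length $j\le n$.

If $n\ge4^L$, each tiered list of length $L-2$ leaves unused at least $n/4$ products of $A$ and at least $n/2^{L+1}$ of $B_L$. Thus $N_L\ge(n^2/32)(b/2e)^{L-2}$. If $n<4^L$, extend each tiered list of length $L-2$ to one of length $L$. This gives
$$N_L\ge(b/e)^{L-2}\ge(n^2/256)(b/16e)^{L-2}.$$
Since $16e<44$, the bound follows.

To optimize over nonempty $S$, enumerate the first tier that meets $S$ and its intersection with $S$. There are at most $n4^b$ cases. Each case determines whether, and what, every type buys from its tiered part.

Let $x_j$ indicate $j\in S$, and put $\gamma_j=\pi_j+p-f(L)$ for $j\in B_L$. A type $(\sigma,i,j)$ of length $L$ that buys nothing from $\sigma$ has payoff
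$$-p+\big(\pi_i+p-f(L-1)\big)x_i+\gamma_j(1-x_i)x_j.$$
All other contributions are affine. So the quadratic terms of $\Pi$ are nonnegative multiples of $-\gamma_jx_ix_j$, with $i\in A$ and $j\notin A$. Replace $x_j$ by $1-x_j$ whenever $\gamma_j>0$. All quadratic coefficients become nonnegative, and such a function of binary variables is maximized by one minimum cut (Picard and Ratliff 1975). Finally, compare the best solution with $S=\varnothing$. ∎

### Proof of Proposition 2

Put $w=200m$, so that the switch graph has density at least $8w$.

**Step 1: types for single products.** Replace $X$ by a minimal nonempty subset inducing density at least $8w$. All degrees now exceed $8w$. Discard each vertex independently with probability $1/2$, and let $U$ consist of the remaining vertices that have a discarded neighbor. Each edge lies in $U$ with probability at least $\frac14(1-2\cdot2^{-8w})\ge\frac18$. So some outcome gives a graph $G$ on $U\neq\varnothing$ of density at least $w$.

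With $U$ in place of $X$, every edge of $G$ keeps its two types. Every singleton $\{i\}\subseteq U$ also has a losing and an upgrading type, namely those of an edge from $i$ to a discarded neighbor.

**Step 2: a well-connected minor.** We use an argument of Mader (1968). Among the minors of $G$ of density at least $w$, take one with the fewest vertices plus edges. Its density is exactly $w$, and it has no isolated vertex. The ends of each edge have at least $w$ common neighbors, since otherwise the edge could be contracted. The neighborhood of a vertex of minimum degree therefore induces a graph $G_0$ with at most $2w$ vertices and minimum degree at least $w$.

We claim that $G_0$ has a subgraph $G_1$, with more than $3w/4$ vertices, whose diameter is at most 5 after any deletion of fewer than $w/4$ vertices.

- If no such deletion disconnects $G_0$, take $G_1=G_0$. After the deletion, a shortest path of length 6 would contain three vertices with disjoint neighborhoods, each larger than $3w/4$. This is impossible with $2w$ vertices.
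- Otherwise, let $G_1$ be a smallest component left by a disconnecting deletion. It has at most $w$ vertices and degrees above $3w/4$, so any two of its vertices have more than $w/2$ common neighbors.

The advice consists of $U,H,k,G$, the two types for each vertex and edge of $G$, and $G_1$ with its branch sets in $G$.

**Step 3: embedding the formula.** The textbook reduction from 3-SAT to independent set gives a graph $J$, with at most $9m$ vertices and $9m$ edges, whose independence number determines satisfiability. Place its vertices at distinct vertices of $G_1$. Route its edges one at a time along shortest paths that avoid all other vertices used so far. Each path adds at most four vertices, and $45m<w/4$, so the routing succeeds.

We obtain disjoint connected sets $D_v\subseteq U$, one for each $v\in V(J)$, and for each edge $uv$ of $J$ a *link*, that is, an edge of $G$ between $D_u$ and $D_v$. Choose a spanning tree of each $D_v$, with root $\rho(v)$. For $y\in\{0,1\}^U$ define
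$$\psi(y)=\sum_v y_{\rho(v)}-\sum_{\text{links }ij}y_iy_j-(9m+1)\sum_{\text{tree edges }ij}(y_i+y_j-2y_iy_j).$$
If $y$ is not constant on some $D_v$, then $\psi(y)<0$. Otherwise $\psi(y)$ is the size of a vertex set of $J$ minus the number of edges it spans. Hence $\max\psi$ is the independence number of $J$. Write $\psi=\sum_Yc_Yy^Y$, where $Y$ ranges over the vertices and edges of $G$ and $y^Y=\prod_{i\in Y}y_i$.

**Step 4: the instance.** Let $\mu=4\sum_Y|c_Y|$ and $K=p=0$. The margins are $\mu+1$ on $U$, $\mu+2$ on $H$ and $0$ elsewhere. Set $f(j)=0$ for $j\le k$ and $f(j)=\mu$ for $j>k$.

A sale outside $U\cup H$ has payoff at most 0, and a sale inside has payoff at least 1. So removing all outside products lowers no payoff. Adding $H$ also lowers no payoff, because a customer who switches moves up his list to a product of the highest margin. We may therefore assume $H\subseteq S\subseteq U\cup H$. Let $y_i=1$ when $i\notin S$.

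An upgrading type for $Y$ has payoff $\mu+1+y^Y$. A losing type has payoff $(\mu+1)(1-y^Y)+\theta$, where $\theta\in[0,2]$ accounts for a purchase after position $k$. If $c_Y>0$, give the upgrading type weight $c_Y$. If $c_Y<0$, give the losing type weight $|c_Y|/(\mu+1)$. Before the weights are normalized, the profit is a known constant plus $\psi(y)$ plus an error in $[0,1/2)$. The optimal profit thus determines the integer $\max\psi$.

If $\mathcal M$ is closed under truncation, cut each type after position $k$. Then $\theta=0$, and the construction works with $\mu=0$. ∎

### Proof of Lemma 1

Put $\lambda=2^{20}(w+r)$ and suppose that $|\mathcal F|>n(2\lambda)^r/r!$.

**Step 1: a small ground set.** Let $\Gamma$ be the graph joining two elements when they lie in a common member. Given $X$, sample each of its elements with probability $1/r$. An edge of $\Gamma[X]$ belongs to the pair graph of the sample with probability at least $r^{-2}(1-1/r)^{r-1}\ge1/(er^2)$. That pair graph has at most $w|X|/r$ edges in expectation. Hence $\Gamma[X]$ has at most $ewr|X|$ edges.

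Repeatedly removing a vertex of minimum degree orders $\mathcal N$ so that each element has at most $2ewr\le\lambda r$ later neighbors. Some element is the first element of more than $(2\lambda)^r/r!$ members. Deleting it from those members gives a family $\mathcal F'$ of $r$-sets on at most $\lambda r$ elements.

**Step 2: a spread subfamily.** For $|R|\le r$, let $\mathcal F'_R=\{A\setminus R:R\subseteq A\in\mathcal F'\}$. Choose $R$ to maximize
$$\phi(R)=|\mathcal F'_R|\,\frac{(r-|R|)!}{\lambda^{r-|R|}}.$$
Put $\mathcal E=\mathcal F'_R$ and $t=r-|R|$, and let $\Omega$ be the union of the members of $\mathcal E$. On subsets of $\Omega$, the pair graphs of $\mathcal E$ are subgraphs of those of $\mathcal F$. So $\mathcal E$ is $w$-sparse.

Since $|\mathcal E|\le(\lambda r)^t/t!$, we have $2^r<\phi(\varnothing)\le\phi(R)\le r^t$. Thus $t\ge2$ and $t>r/\log r\ge\frac12\log r$. It follows that
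$$|\Omega|\le\lambda r\le\lambda4^t.\tag{1}$$
Let $q_0=t/\lambda$. By the maximality of $R$, each $T\subseteq\Omega$ lies in at most $q_0^{|T|}|\mathcal E|$ members of $\mathcal E$.

For $Z\subseteq\Omega$, let $V(Z)$ be the union of the members of $\mathcal E$ contained in $Z$. Define $u(q)=\mathbb E|V(Z)|$, where $Z$ contains each element independently with probability $q$. At $q=q_0$, the number $\xi$ of members contained in $Z$ satisfies
$$\mathbb E\xi^2=\sum_{A,A'\in\mathcal E}q_0^{2t-|A\cap A'|}\le\sum_{A\in\mathcal E}\sum_{T\subseteq A}|\mathcal E|\,q_0^{2t}=2^t(\mathbb E\xi)^2.$$
By the Cauchy–Schwarz inequality, $\Pr(\xi>0)\ge2^{-t}$. Therefore
$$u(q_0)\ge t\,2^{-t}.\tag{2}$$

**Step 3: a differential inequality.** Fix $0<q<1$. Call a pair $\{i,j\}$ *covered* if it lies in a member contained in $Z$. Call it *good* if, in addition, $i\in V(Z-j)$ and $j\in V(Z-i)$. There are at least $(t-1)|V(Z)|/2$ covered pairs. Differentiating $u$ (the Margulis–Russo formula) gives
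$$qu'(q)=\mathbb E\sum_{j\in Z}|V(Z)\setminus V(Z-j)|.$$
In this sum, each $j\in V(Z)$ counts itself once, and each covered pair that is not good contributes at least one more. Hence
$$\mathbb E[\text{number of good pairs}]\ge\frac{t+1}2\,u(q)-qu'(q).\tag{3}$$

For $W\subseteq\Omega$, let $U(W)$ be the set of elements $i$ such that $A\setminus W=\{i\}$ for some $A\in\mathcal E$. Let $P(W)$ be the set of pairs in $U(W)$ that equal $A\setminus W$ for some $A\in\mathcal E$. These pairs are edges of the pair graph on $U(W)$, so $|P(W)|\le w|U(W)|$.

For $i,j\notin W$, we have $i\in U(W)$ exactly when $i\in V(W+i)$, and $\{i,j\}\in P(W)$ exactly when the pair is good for $Z=W+i+j$. Let $W$ have the same distribution as $Z$. Adding an element multiplies the probability of a set by $q/(1-q)$, so
$$\mathbb E|U(W)|=\frac{1-q}q\,u(q),\qquad \mathbb E|P(W)|=\Big(\frac{1-q}q\Big)^2\,\mathbb E[\text{number of good pairs}].$$
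The expected number of good pairs is thus at most $wqu(q)/(1-q)$. With (3), this yields
$$\frac{u'(q)}{u(q)}\ge\frac{t+1}{2q}-\frac w{1-q}.$$
Equivalently, $u(q)\,q^{-(t+1)/2}(1-q)^{-w}$ is nondecreasing.

**Step 4: a contradiction.** Let $q_1=t/(w+t)$. Then $q_0/q_1\le2^{-20}$, $(1-q_1)^{-w}\le e^t$ and $u(q_1)\le q_1|\Omega|$. By Step 3, (1) and $t\ge2$,
$$u(q_0)\le q_0|\Omega|\,e^t\Big(\frac{q_0}{q_1}\Big)^{(t-1)/2}\le t(4e)^t2^{-10(t-1)}\le t\Big(\frac{4e}{32}\Big)^t<t\,2^{-t}.$$
This contradicts (2). ∎

### Proof of Lemma 2

Let $a(\ell)$ be the largest possible size of $\Sigma$. For $\ell<2d$ we have $a(\ell)\le\ell!\le((\ell+1)/2)^\ell\le d^\ell$. We show by induction that
$$a(\ell)\le(26d)^\ell\Big(\frac d{13\ell}\Big)^d\qquad(\ell\ge d).$$
The preceding bound covers $d\le\ell<2d$.

For $\ell\ge2d$, put $\ell_1=\lfloor\ell/2\rfloor$ and $\ell_2=\lceil\ell/2\rceil$. The set of the first $\ell_1$ elements takes at most $(e\ell/d)^d$ values. Once it is fixed, both the first halves and the second halves of the orderings satisfy the hypothesis of the lemma. Since $\ell_1\ell_2\ge2\ell^2/9$,
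$$a(\ell)\le\Big(\frac{e\ell}d\Big)^da(\ell_1)a(\ell_2)\le(26d)^\ell\Big(\frac{9e}{338}\cdot\frac d\ell\Big)^d.$$
As $9e/338<1/13$, the induction is complete. ∎

### Proof of Proposition 3

**Step 1: orders.** Suppose that the sets formed by the first $k$ products of types shatter a set $X$ of size $D\ge3$. For each triple in $X$, choose a type whose first $k$ products meet $X$ in that triple, and mark the last of the three. Some product $h$ is marked for at least $\binom D3/D=(D-1)(D-2)/6$ triples.

With $H=\{h\}$, those triples supply upgrading types for that many pairs of $X-h$. Shattering supplies losing types for all pairs. We obtain a switch graph of density at least $(D-2)/6$, so $D\le8w$. By Lemma 2, at most $(208w)^\ell$ orderings of any $\ell$-set are initial segments of types.

**Step 2: sets.** Call an $\ell$-set $A$ a *fork* if two types have $A$ as their set of first $\ell$ products and continue with different products $h(A)$ and $z(A)$. Let $\ell=r+1\ge2$. Assign each product independently and uniformly to one of three classes $X_0,H,Z_0$. Let $\mathcal F$ consist of the forks of size $\ell$ with $A\subseteq X_0$, $h(A)\in H$ and $z(A)\in Z_0$. For some outcome, $\mathcal F$ contains at least a fraction $3^{-(r+3)}$ of these forks.

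Every pair graph of $\mathcal F$ on a subset of $X_0$ is a switch graph with $k=\ell+1$. Indeed, the type that continues with $z(A)$ is losing, and the one that continues with $h(A)$ is upgrading. So $\mathcal F$ is $w$-sparse.

Let $Q_\ell$ be the number of distinct initial segments of length $\ell$ whose products form a fork. Lemma 1 and Step 1 give
$$Q_{r+1}\le3^{r+3}\,n\,\frac{(2^{21}(w+r))^r}{r!}\,\min\{(r+1)!,\ (208w)^{r+1}\}.$$
If $r\le w$, use the first term of the minimum, with $w+r\le2w$ and $r+1\le2^r$. If $r>w$, use the second, with $(w+r)^r/r!\le(2e)^r$ and $w\le2^r$. In both cases $Q_{r+1}\le n(c'w)^r$ for an absolute constant $c'\ge2$. Also $Q_0\le1$ and $Q_1\le n$.

**Step 3: types.** The claim is trivial if $L=2$ or $N_L\le1$. Otherwise, for each type of length $L$, take the longest initial segment that it shares with another type of length $L$. The products of this segment form a fork, and the segment together with the next product determines the type. Hence
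$$N_L\le n\sum_{\ell=0}^{L-1}Q_\ell\le3n^2(c'w)^{L-2}\le n^2(3c'w)^{L-2}.\qquad∎$$

### Proof of Theorem 1

(a) Suppose that $\mathcal M_n$ has a switch graph of density at least $1600m$. Combine Proposition 2 with the assumed algorithm, and hardwire the advice. This gives a circuit with at most $n^a$ gates for formulas with at most $m$ clauses, where $a$ does not depend on $n$ or $m$. For $m=\lceil C'\log n\rceil$ with $C'$ large enough, nonuniform ETH forbids such a circuit. Proposition 3 with $w=1600m$ now gives the bound. The algorithm is used only on the instances produced by Proposition 2, which proves the two refinements.

(b) Apply Proposition 1 with $b=\min\{n,\lceil44C\log n\rceil\}$. ∎

### Proof of Lemma 3

By Lemma 2, the initial sets of some fixed length shatter a set $X$ of size $d=\lceil\kappa/26\rceil$. For each nonempty $Y\subseteq X$, use truncation to choose a type that meets $X$ exactly in $Y$ and ends with a product $\operatorname{last}(Y)\in Y$.

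Put $X_d=X$. For $j=d,\dots,1$, let $z_j$ be the most frequent value of $\operatorname{last}(Y)$ over nonempty $Y\subseteq X_j$, and put $X_{j-1}=X_j-z_j$. The family
$$\mathcal E_j=\{Y\subseteq X_{j-1}:\operatorname{last}(Y+z_j)=z_j\}$$
has at least $(2^j-1)/j\ge2^{j-1}/d$ members. By Pajor's inequality, it shatters a uniformly random subset of $X_{j-1}$ with probability at least $1/d$.

Let $r=\lceil\log d\rceil$, and let $R$ contain each element of $X$ independently with probability $1-2^{-1/r}\ge1/(2r)$. The union of $r$ independent copies of $R$ is uniformly random, and subsets of shattered sets are shattered. Hence $\mathcal E_j$ shatters $R\cap X_{j-1}$ with probability at least $d^{-1/r}\ge1/2$. This event is independent of the event $z_j\in R$.

For some outcome, both events hold for at least $d/(4r)$ indices $j$. The corresponding products $z_j$, in increasing order of $j$, have the required property. ∎

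### Proof of Theorem 2

We adapt the reduction of Aouad et al. (2018). Let $J$ be a graph on $\{1,\dots,s\}$. Choose $n$ with $n^\beta=O(s\log s)$ such that Lemma 3 provides $s$ products, and supply these products as advice. For each $i$, use searchability to find the type of Lemma 3 with $Y=\{v_j:j<i,\ ij\in E(J)\}$. Give this type weight $s^{-i}$, give $v_i$ margin $s^i$, and give all other products margin 0.

Before normalization, type $i$ contributes 1 if it buys $v_i$ and at most $1/s$ otherwise. The indices of the first kind form an independent set. Conversely, offering the products of an independent set earns at least its size. The optimal profit is therefore between the independence number of $J$ and that number plus one.

An $n^{\beta-\varepsilon}$-approximation would thus approximate the independence number within $2n^{\beta-\varepsilon}\le s^{1-\eta}$, for some fixed $\eta>0$ and all large $s$. That task is NP-hard for every $\eta>0$ (Zuckerman 2007), so NP $\subseteq$ P/poly would follow.

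For the last claim, take only the tiered lists, with $b=\min\{n,\lceil en^\beta\rceil\}$. This model is closed under truncation, and $N_n\ge(b/e)^n\ge n^{\beta n}$ for large $n$. It is searchable, because it suffices to test a shortest tiered list that contains $Y$ and ends with $v$. Under any assortment, all sales come from one tier, and each product earns at least as much when offered alone. The best single product therefore earns at least $1/(2b)$ of the optimal profit. ∎

## References

Ackerman, E., B. Keszegh, D. Pálvölgyi. 2021. On tangencies among planar curves with an application to coloring L-shapes. arXiv:2103.02960.

Alweiss, R., S. Lovett, K. Wu, J. Zhang. 2021. Improved bounds for the sunflower lemma. *Ann. Math.* **194**(3) 795–815.

Aouad, A., V. Farias, R. Levi. 2021. Assortment optimization under consider-then-choose choice models. *Management Sci.* **67**(6) 3368–3386.

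Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Oper. Res.* **66**(6) 1661–1669.

Chandrasekaran, V., N. Srebro, P. Harsha. 2008. Complexity of inference in graphical models. *Proc. 24th Conf. Uncertainty in Artificial Intelligence*.

Cibulka, J., J. Kynčl. 2012. Tight bounds on the maximum size of a set of permutations with bounded VC-dimension. *J. Combin. Theory Ser. A* **119**(7) 1461–1478.

Clarkson, K. L., P. W. Shor. 1989. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** 387–421.

Feldman, J., A. Paul, H. Topaloglu. 2019. Assortment optimization with small consideration sets. *Oper. Res.* **67**(5) 1283–1299.

Füredi, Z., Z. Tuza. 1985. Hypergraphs without a large star. *Discrete Math.* **55**(3) 317–321.

Honhon, D., S. Jonnalagedda, X. A. Pan. 2012. Optimal algorithms for assortment selection under ranking-based consumer choice models. *Manufacturing Service Oper. Management* **14**(2) 279–289.

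Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63**(4) 512–530.

Johnson, J. R., I. Leader, P. A. Russell. 2015. Set systems containing many maximal chains. *Combin. Probab. Comput.* **24**(3) 480–485.

Mader, W. 1968. Homomorphiesätze für Graphen. *Math. Ann.* **178** 154–168.

Pajor, A. 1985. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, Paris.

Paul, A., J. Feldman, J. M. Davis. 2018. Assortment optimization and pricing under a nonparametric tree choice model. *Manufacturing Service Oper. Management* **20**(3) 550–565.

Picard, J.-C., H. D. Ratliff. 1975. Minimum cuts and related problems. *Networks* **5**(4) 357–370.

Raz, R. 2000. VC-dimension of sets of permutations. *Combinatorica* **20**(2) 241–255.

Zuckerman, D. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.* **3** 103–128.
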